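# A short proof that lot-sizing with remanufacturing is NP-hard for concave costs

Claude

*Autonomous unpublished manuscript*

Golany, Yang and Yu (2001) proved that production planning with remanufacturing is NP-hard when costs are concave. We give a simpler proof, which shows that the 0–1 knapsack problem is a special case. Production and new-item storage carry period-dependent fixed charges, and everything else is free. The proof reads a knapsack solution directly from any feasible plan, so it needs no information about the structure of optimal plans. A separate short reduction shows that the problem is also NP-hard when all costs are stationary fixed charges and each period's returns equal the previous period's demand.

## 1. Introduction

We consider a firm that must meet known demands for one product over finitely many periods, without backlogging. It can make new items or remanufacture used ones, which come back in known quantities. Both kinds of item can be stored, and used items can be discarded. Without remanufacturing, this is the classical lot-sizing model (Wagner and Whitin, 1958), which is polynomially solvable for concave costs.

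Golany *et al.* (2001, Theorem 1) showed that remanufacturing makes the concave-cost problem NP-hard. Their reduction is modeled on that of Florian *et al.* (1980) for capacitated production. It turns $n$ integers into an instance with $2n+2$ periods. They argue that production is avoided in the second half of the horizon and that one large batch of returns is remanufactured at once. They then examine when a lower bound on the remaining cost is attained.

Hardness for stationary costs was proved by Van den Heuvel (2004) and by Yang *et al.* (2005). Further hardness results, for models with set-up costs, are due to Baki *et al.* (2014) and Retel Helmrich *et al.* (2014). Arulselvan *et al.* (2021) rule out a fully polynomial approximation scheme unless P = NP.

The simplest earlier proof that we know, and the closest to ours, is that of Van den Heuvel (2004); it is also presented by Sim (2024, Theorem 2.2). It takes the numbers of a PARTITION instance as demands and places all returns in the first period. It charges set-up costs for both processes, together with linear production and holding costs. The argument has three steps:

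1. An exchange argument removes the inventory of new items from an optimal plan.
2. The set-up costs and the variable costs are bounded from below separately.
3. Equality in both bounds forces all returns to be used and each period to use a single process.

We keep Van den Heuvel's arrangement of demands and returns, but choose costs for which none of these steps is needed. A period is charged if it produces, and it is charged the same amount if it starts with new items in stock. A period that escapes both charges must meet its whole demand by remanufacturing. The demands of these periods therefore fit into the supply of used items, which is the knapsack constraint. Writing knapsack coefficients as fixed charges on arcs is a standard device; see, for example, Ahmed *et al.* (2016, Section 3.2). Our contribution is the matching charge on incoming stock, combined with free remanufacturing, which lets the argument apply to every feasible plan.

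Section 2 states the model and gives an example. Section 3 proves the theorem. Section 4 treats stationary costs and is not needed for the main proof. Section 5 comments on the scope of the results.

## 2. Problem definition and formulation

We use the model and notation of Golany *et al.* (2001). For each period $t=1,\dots,T$, let

- $D_t$ = demand for new items;
- $B_t$ = number of used items that arrive;
- $x_t$ = quantity produced, at cost $P_t(x_t)$;
- $z_t$ = quantity remanufactured, at cost $R_t(z_t)$;
- $v_t$ = quantity discarded, at cost $S_t(v_t)$;
- $y_t$ = closing stock of new items, at cost $H_t(y_t)$;
- $u_t$ = closing stock of used items, at cost $W_t(u_t)$.

All cost functions vanish at zero, and all except possibly $S_t$ are non-negative. The demands, the returns and the boundary stocks $y_0,y_T,u_0,u_T$ are given non-negative integers. In our instances the four boundary stocks are zero. The Production and Remanufacturing Planning problem is

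$$
\text{(PRP)}\qquad \min\ \sum_{t=1}^{T}\big[P_t(x_t)+R_t(z_t)+S_t(v_t)\big]+\sum_{t=1}^{T-1}\big[H_t(y_t)+W_t(u_t)\big],
$$

subject to

$$
x_t+y_{t-1}-y_t+z_t=D_t,\qquad t=1,\dots,T, \tag{1}
$$

$$
z_t+u_t-u_{t-1}+v_t=B_t,\qquad t=1,\dots,T, \tag{2}
$$

with all variables non-negative. A feasible solution is called a *plan*. Our reductions are valid whether the variables are real or integer.

Let $\delta(0)=0$ and $\delta(q)=1$ for $q>0$. A *fixed charge* is a cost function $c\,\delta$ with $c\ge 0$. It is non-decreasing and concave on $[0,\infty)$.

### Example

Take three periods with demands $(3,4,5)$ and returns $(8,0,0)$. Let $P_1=4\delta$, $P_2=H_1=5\delta$ and $P_3=H_2=7\delta$, and let all other costs be zero. Period 1 can avoid its charge of 4 only by using at least 3 of the returns. Period 2 needs at least 4 returns to avoid a charge of 5, and period 3 needs at least 5 to avoid a charge of 7. We are thus filling a knapsack of capacity 8 with objects of sizes $(3,4,5)$ and values $(4,5,7)$. The best choice is to remanufacture in periods 1 and 3 and to produce in period 2, at a cost of 5.

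## 3. Complexity when the costs are concave

The following problem is NP-complete (Garey and Johnson, 1979, problem MP9).

KNAPSACK: given positive integers $a_1,\dots,a_n$, $c_1,\dots,c_n$, $A$ and $C$, is there a set $I\subseteq\{1,\dots,n\}$ with $\sum_{t\in I}a_t\le A$ and $\sum_{t\in I}c_t\ge C$?

**Theorem 1.** *PRP is NP-hard for concave costs. This holds even if the production and new-item holding costs are period-dependent fixed charges and all other costs are zero.*

**Proof.** Given an instance of KNAPSACK, let $T=n$, $D_t=a_t$, $B_1=A$, and $B_t=0$ for $t>1$. Put

$$
P_t=c_t\,\delta\quad(1\le t\le n),\qquad H_{t-1}=c_t\,\delta\quad(2\le t\le n),
$$

and let all other costs be zero. We show that the least cost of a plan is

$$
\min\Big\{\sum_{t\notin I}c_t\ :\ I\subseteq\{1,\dots,n\},\ \sum_{t\in I}a_t\le A\Big\}. \tag{3}
$$

This proves the theorem, since the KNAPSACK answer is yes exactly when (3) is at most $\sum_t c_t-C$.

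Given a set $I$ with $\sum_{t\in I}a_t\le A$, remanufacture $a_t$ items in each period $t\in I$ and produce $a_t$ items in each other period. Store the used items until they are needed, and discard the remainder in period $n$. This plan holds no new items in stock and costs $\sum_{t\notin I}c_t$.

Given any plan, let $I=\{t: x_t=y_{t-1}=0\}$. Each $t\notin I$ incurs the charge $c_t$ through $P_t$ or $H_{t-1}$, so the plan costs at least $\sum_{t\notin I}c_t$. For $t\in I$, equation (1) gives $a_t\le z_t$. Summing (2) over all periods gives $\sum_t z_t\le A$. Hence $\sum_{t\in I}a_t\le A$. ∎

Theorem 1 of Golany *et al.* (2001) is now proved. Their instances have one further feature, not mentioned in their statement: every item comes back after a fixed usage time. We obtain this feature by letting an earlier demand generate the $A$ returns.

**Corollary 1.** *Theorem 1 remains true if $B_t=D_{t-k}$ for all $t$, where the usage time $k$ is part of the input and $D_t=0$ for $t\le0$.*

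**Proof.** Let $k=n$ and $T=2n$, with demands $(A,0,\dots,0,a_1,\dots,a_n)$. Then $B_{n+1}=A$ and there are no other returns. Put $P_{n+t}=H_{n+t-1}=c_t\delta$ for $t=1,\dots,n$, and let all other costs be zero. The first demand can be met by free production in period 1. Both halves of the preceding proof now apply, with period $n+t$ in place of period $t$. ∎

Two further consequences follow from the standard fact that a feasible concave-cost instance has an integer optimal plan. To see this fact, change the sign of (2). Each column of the constraint matrix then has at most one $+1$ and at most one $-1$, and no other non-zero entry. Such a matrix is totally unimodular, so the feasible region has integer vertices (Schrijver, 1986, Chapter 19). Summing (1) and summing (2) shows that every variable is bounded by the sum of the demands, returns and boundary stocks. Finally, a concave function on a polytope attains its minimum at a vertex.

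**Corollary 2.** *(a) For concave costs whose values at integers are rational and computable in polynomial time, the decision version of PRP is NP-complete. (b) Theorem 1 and Corollary 1 also hold with linear new-item holding costs in place of fixed charges.*

**Proof.** For (a), an integer optimal plan is a certificate of polynomial size, and Theorem 1 gives hardness. For (b), replace each holding cost $c_t\delta(y)$ by $c_ty$. No integer plan becomes cheaper. The plans constructed above hold no new items, so their costs are unchanged. The optimal value is therefore still (3). ∎

## 4. Complexity when the costs are stationary

The values $c_t$ make the costs of Section 3 depend on the period. For stationary costs we borrow Van den Heuvel's (2004) idea of a budget that allows exactly one set-up per period. A fixed charge on incoming stock again removes the need for an exchange argument, and the usage time can be reduced to a single period.

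**Theorem 2.** *PRP is NP-hard even if $B_t=D_{t-1}$ for all $t$, with $D_0=0$, and the costs in every period are*

$$
P=R=\delta,\qquad H=S=2\delta,\qquad W=0 .
$$

**Proof.** We reduce from SUBSET SUM, which is NP-complete (Garey and Johnson, 1979, problem SP13): given positive integers $a_1,\dots,a_n,A$, do some of the $a_i$ sum to $A$? After deleting larger numbers, we may assume that $a_i\le A$ for all $i$. Let $T=n+2$, with demands $(A,a_1,\dots,a_n,2A)$. We show that the answer is yes exactly when some plan costs at most $T$.

Suppose that a plan costs at most $T$. By (1), $x_t+z_t+y_{t-1}>0$ in every period, so

$$
\delta(x_t)+\delta(z_t)+2\delta(y_{t-1})+2\delta(v_t)\ge1 .
$$

The left-hand sides sum to the cost of the plan, so each of them equals 1. Thus all $y_t$ and $v_t$ vanish, and $x_t\in\{0,D_t\}$ for every $t$. Subtracting (2) from (1) and summing gives

$$
\sum_t x_t=\sum_t (D_t-D_{t-1})=2A .
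$$

No used items are available in period 1, so $x_1=A$. This excludes $x_T=2A$, so $x_T=0$. The quantities $x_{i+1}\in\{0,a_i\}$, $i=1,\dots,n$, therefore sum to $A$.

Conversely, suppose that $\sum_{i\in I}a_i=A$. Meet the demands of period 1 and of the periods $i+1$, $i\in I$, by production. Meet all other demands by remanufacturing, and set all $y_t$ and $v_t$ to zero. Equation (2) gives

$$
u_t=\sum_{s\le t}x_s-D_t .
$$

This is at least $A-D_t\ge0$ for $1\le t<T$, and it is zero for $t=T$. The plan is therefore feasible, and it costs $T$. ∎

## 5. Final comments

A stock of used items acts as a knapsack, and the periods compete for it in order to avoid their fixed charges. This alone makes PRP NP-hard, even when remanufacturing, used-item storage and disposal cost nothing.

Like the theorem of Golany *et al.* (2001), our results give NP-hardness in the ordinary sense, which is consistent with the pseudo-polynomial solvability that they note. Theorem 1 uses period-dependent costs. Theorem 2 uses stationary costs, but relies on a disposal charge and on the prescribed final stock of used items. It therefore complements the stationary-cost result of Van den Heuvel (2004), which needs neither.
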